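# Dimension-free convergence rates for spectral learning of a fixed number of states

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral learning composes a truncated Hermite basis with an invertible map that is optimized for the problem at hand. We quantify the accuracy that $N$ basis functions can reach when $m+1$ functions on $\mathbb R^d$ share one such map.

For $C^s$ targets supported in a fixed cube, the optimal worst-case $L^2$ rate is $N^{-\max\{s/d,\,1/m\}}$, up to logarithms. We then consider Schrödinger operators with form domain $H^1$ and at least $m+1$ eigenvalues below the essential spectrum. For every $\beta<1/m$ and all sufficiently large $d$, the lowest $m+1$ eigenvalues are approximated with error $O(N^{-2\beta})$. For bounded potentials the constant depends only on $m$, $\beta$ and the bound on the potential. On bounded potentials, every basis fixed in advance has a worst-case error of order at least $N^{-2/d}$.

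The maps are smooth bi-Lipschitz diffeomorphisms that depend on the target and on $N$. The cost of representing them is not estimated.

## 1 Introduction

Computing a molecular spectrum requires approximating several eigenfunctions of a Schrödinger operator in many variables. Spectral methods do so reliably, but the number of basis functions they need grows quickly with the dimension $d$. *Spectral learning*, proposed in [2] and developed in Saleh's dissertation [1], replaces the Hermite functions $\gamma_\nu$ by

$$W_h\gamma_\nu:=(\gamma_\nu\circ h)\,|\det Dh|^{1/2}$$

and optimizes the invertible map $h$, called a normalizing flow. One flow serves all the states being computed. Simulations show gains of several orders of magnitude [1, 3].

The theory explains only part of this. The main results of [1] are an eigenvalue estimate under a compactness assumption on the Hamiltonian (Theorem 4.2 there) and the existence of a flow minimizing a relaxed error bound (Theorem 4.5 there). The estimate has a constant exponential in $d$, and the minimizer comes without an improved rate. Completeness of the augmented bases was studied further in [4].

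The closest later result is due to Saleh [5], who obtains spectral convergence for a single smooth, decaying function of one variable by a monotone transport map. Fernández Corral and Saleh [6] show that a single univariate function with finitely many extrema is approximated arbitrarily well by a polynomial of fixed degree composed with a homeomorphism. Neither result gives a rate for several functions or several variables. It is classical that a change of variable can do much less for two functions than for one; see [7].

### This work

We address three questions suggested by [1, Section 4.4]. Throughout, $m+1\ge2$ functions share one flow and $N$ bounds the number of basis functions.

First, *can a flow remove the dimension from the convergence rate?* For $d\ge2$, arbitrary $L^2$ functions are approximated at the rate $(\log^2N/N)^{1/m}$, with a constant independent of $d$ (Theorem 3.1).

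Second, *how large can the gain be?* On $C^s$ functions supported in a fixed cube, the optimal exponent is $\max\{s/d,1/m\}$ (Theorem 3.2). Flows therefore improve the classical worst-case exponent $s/d$ exactly when $d>sm$.

Third, *does the gain persist for eigenvalues of unbounded operators?* This is the main result. Suppose that

$$d\ge m+3,\qquad 0<\beta<\frac{d-2m}{m(d+4)}. \tag{1.1}$$

Then $m+1$ functions in $H^1$, one of them nonnegative, are approximated in $H^1$ at the rate $N^{-\beta}$, with a constant independent of $d$ (Theorem 4.1). For Schrödinger operators with form domain $H^1$, the lowest $m+1$ eigenvalues, if below the essential spectrum, converge at the rate $N^{-2\beta}$ (Theorem 4.2). For $d\ge3m+2$ this beats the worst-case rate of every fixed basis on bounded potentials (Proposition 4.1).

Several ideas come from elsewhere.

- Modulo diffeomorphisms, the $L^2$ geometry of a vector-valued half-density is governed by a measure on the sphere. This is known in shape analysis [8]; see also [9] for rearrangement by diffeomorphisms.
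- Our lower bound combines a standard entropy argument with a construction in the style of Whitney and Kaufman [10, 11].
- Eigenfunctions are used as reduced coordinates in [12].
- We also use the Fourier method for occupation densities [13], Moser's deformation of volume forms [14], and the removal of skeleta familiar from the theory of Sobolev maps [15].

## 2 Formal setting and notation

Functions are real-valued, $\|\cdot\|$ is the $L^2$ norm, $\|F\|_{H^1}^2=\|F\|^2+\|\nabla F\|^2$, and $B_R$ is the open ball of radius $R$ about $0$. For $y\in\mathbb R^d$ write $y=(y',y'')$ with $y'=\operatorname{pr}y\in\mathbb R^m$. The symbol $\gamma_0$ denotes the normalized Gaussian Hermite function in any number of variables.

Let $\mathfrak H$ be the group of smooth orientation-preserving diffeomorphisms of $\mathbb R^d$ that agree with an affine map outside a compact set. Let $\mathfrak H_0$ consist of those that agree there with the identity. Every $h\in\mathfrak H$ is bi-Lipschitz, and composition with $h^{\pm1}$ preserves the Schwartz space, so $h$ is admissible in [1]. The operator $W_h$ is unitary on $L^2$ and bounded on $H^1$, and $W_{h_2}W_{h_1}=W_{h_1\circ h_2}$.

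**Definition 2.1 (Error of spectral learning).** For $F=(f_0,\dots,f_m)$, a subspace $X$, and $Y\in\{L^2,H^1\}$, set

$$e_Y(F,X):=\inf\{\|F-W_hG\|_Y : h\in\mathfrak H,\ G\in X^{m+1}\}.$$

For $1\le r\le d$ let $X_{N,r}$ be spanned by the $\gamma_\nu$ with $\nu_i+1\le N^{1/r}$ for $i\le r$ and $\nu_i=0$ for $i>r$. Its dimension is at most $N$. These indices lie in the hyperbolic cross $\prod_i(1+\nu_i)\le N$ used in [1], so our upper bounds also hold for that truncation.

We use three classical facts.

**(F1) Disc theorem** [16, Chapter 8]. Let $d\ge2$. An orientation-preserving smooth embedding into $\mathbb R^d$ of a neighborhood of finitely many disjoint compact convex subsets of $\mathbb R^d$ agrees near these sets with an element of $\mathfrak H_0$.

**(F2) Zero capacity** [17, Section 4.7]. Let $d\ge3$ and let $S$ be compact with finite $(d-2)$-dimensional Hausdorff measure. There are smooth $\chi:\mathbb R^d\to[0,1]$, vanishing near $S$, with $\|1-\chi\|_{H^1}$ arbitrarily small.

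**(F3) Moser's argument with parameters** [14]. Let $\kappa_0,\kappa_1>0$ be smooth. Suppose $\kappa_1-\kappa_0$ has compact support and integrates to zero in $y''$ for every $y'$. Then some $T\in\mathfrak H_0$ satisfies $\operatorname{pr}T=\operatorname{pr}$ and $(\kappa_0\circ T)\det DT=\kappa_1$. To see this, write $\kappa_1-\kappa_0=\operatorname{div}_{y''}Y$ with $Y$ smooth and compactly supported, and take the time-one map of $(0,Y)/((1-t)\kappa_1+t\kappa_0)$.

The next lemma is a version of the familiar estimates for scaled Hermite expansions; compare [18].

**Lemma 2.1 (Scaled Hermite approximation).** *Fix positive integers $r,s,a,R$. Let $f\in C^s(\mathbb R^r)$ be supported in $[-R,R]^r$, and let $n\ge1$. There is a function $g$, equal to $e^{-n|y|^2/2}$ times a polynomial of degree at most $C_0n$ in each variable, such that*

$$\sup_y\,(1+|y|)^a|f-g|\le C\min\Big\{n^{-s}\|f\|_{C^s},\int_{|\xi|>n}|\hat f|\Big\}+Ce^{-cn}\|f\|_\infty .$$

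*The constants depend only on $r,s,a,R$.*

*Proof.* See the supplementary material. □

Dilations belong to $\mathfrak H$. Hence $g(y_1,\dots,y_r)\gamma_0(y_{r+1},\dots,y_d)$ lies in $W_hX_{N,r}$ for some $h\in\mathfrak H$ whenever $C_0n+1\le N^{1/r}$.

## 3 Approximating several functions with one flow

### 3.1 A rate independent of the dimension

**Lemma 3.1 (Rearrangement).** *Let $d\ge2$. Let $\phi_1,\dots,\phi_M$ and $\psi_1,\dots,\psi_M$ be nonnegative unit vectors in $L^2$ with $\phi_i\phi_j=\psi_i\psi_j=0$ for $i\ne j$. Then*

$$\inf_{h\in\mathfrak H_0}\max_j\|\phi_j-W_h\psi_j\|=0.$$

*Proof.* Approximate the functions by nonnegative step functions of unit norm. Within each family use disjoint boxes, and let each box carry a rational squared norm. Subdividing and slightly shrinking the boxes gives approximations

$$\phi_j\approx\sum_{i=1}^L(L|Q_{ij}|)^{-1/2}1_{Q_{ij}},\qquad \psi_j\approx\sum_{i=1}^L(L|Q'_{ij}|)^{-1/2}1_{Q'_{ij}}$$

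with a common $L$, where each family of closed boxes is pairwise disjoint. By (F1), some $h\in\mathfrak H_0$ maps every $Q_{ij}$ affinely onto $Q'_{ij}$. Then $W_h$ maps the second step function exactly to the first. □

**Theorem 3.1 (Dimension-free rate in $L^2$).** *For $d\ge2$, $N\ge2$ and $F\in L^2(\mathbb R^d;\mathbb R^{m+1})$,*

$$e_{L^2}(F,X_{N,1})\le C_m\Big(\frac{\log^2N}{N}\Big)^{1/m}\|F\|.$$

*Proof.* Assume $\|F\|=1$ and, since $G=0$ is allowed, that $N$ is large. Partition the sphere $S^m$ into $M$ Borel sets $S_j$ of diameter at most $C_mM^{-1/m}$, and pick $\omega_j\in S_j$. Write $|F|1_{\{F/|F|\in S_j\}}=a_j\phi_j$ with $\|\phi_j\|=1$, omitting vanishing terms. Then $\sum a_j^2=1$ and

$$\Big\|F-\sum_ja_j\omega_j\phi_j\Big\|\le C_mM^{-1/m}.$$

Fix a Gevrey bump $b\ge0$, supported in $[0,1]$, with $\|b\|=1$ and $|\hat b(\xi)|\le Ce^{-c|\xi|^{1/2}}$. Put

$$f(t)=\sum_ja_j\omega_jM^{1/2}b(Mt-j+1).$$

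By Lemma 3.1, $\sum a_j\omega_j\phi_j$ is a limit of functions $W_h(f\otimes\gamma_0)$.

We have $|\hat f(\xi)|\le|\hat b(\xi/M)|$ and $\|f\|_\infty\le CM^{1/2}$. Apply Lemma 2.1 to each component with $n=C_1M\log^2M$ and $C_1$ large. It gives $g$ with $\|f-g\|\le C_m/M$. Finally take $M$ to be a small multiple of $N/\log^2N$. □

**Remark 3.1 (On a single function).** For $0\le t\le\pi$, the norm of the positive part of $\cos t\,\gamma_0+\sin t\,\gamma_1$ takes every value in $[0,1]$. Lemma 3.1, applied to positive and negative parts, therefore gives $e_{L^2}(f,X_{2,1})=0$ for every scalar $f\in L^2(\mathbb R^d)$, $d\ge2$. With the flow unrestricted in $\mathfrak H$, a nontrivial $L^2$ rate arises only when it is shared.

### 3.2 The optimal rate

Let $\mathcal B^s$ consist of the $F\in C^s(\mathbb R^d;\mathbb R^{m+1})$ supported in $[-2,2]^d$ with $\|F\|_{C^s}\le1$.

**Theorem 3.2 (Minimax rate).** *Let $d,m,s\ge1$ be integers and $\alpha=\max\{s/d,1/m\}$. For $N\ge2$,*

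$$cN^{-\alpha}(\log N)^{-\alpha-s-1}\le\inf_{\dim X\le N}\ \sup_{F\in\mathcal B^s}e_{L^2}(F,X)\le CN^{-\alpha}(\log N)^{2/m},$$

*where $X$ ranges over subspaces of $L^2$ and $c,C>0$ depend on $d,m,s$. The upper bound holds for $X_{N,d}$ or $X_{N,1}$. The lower bound holds already for targets with $f_0\ge0$.*

*Proof.* For the upper bound, use Lemma 2.1 with $r=d$ if $d\le sm$, and Theorem 3.1 otherwise. We prove the lower bound.

*The targets.* Let $J$ be large, $M=2^{mdJ}$ and $\varepsilon=J^{-s-1}M^{-\alpha}$. Choose $\chi\in C_c^\infty((0,1)^d;[0,1])$, equal to $1$ outside a set of measure $1/(32J)$, with $\|\chi\|_{C^s}\le CJ^s$. For $x\in[0,1)^d$ define:

- $i_j(x)\in\{0,\dots,2^m-1\}^d$, the vector of $j$th digits of $x$ in base $2^m$;
- $\chi_j(x)=\chi(2^{mj}x\bmod1)$;
- $Q(x)$, the grid cube of side $2^{-mJ}$ containing $x$. There are $M$ such cubes.

Fix a bijection $\iota:\{0,\dots,2^m-1\}^d\to\{0,\dots,2^d-1\}^m$. For $\sigma\in\{0,1\}^M$ put

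$$u_\sigma(x)=\varepsilon\sum_{j=1}^J2^{d(J-j)}\iota(i_j(x))\chi_j(x)+\frac\varepsilon2\sigma_{Q(x)}\chi_J(x)e_1,$$

extended by zero. Each term is smooth, with $C^s$ norm at most $C\varepsilon J^s\max\{2^{dJ},2^{msJ}\}=C/J$. Also $|u_\sigma|\le\sqrt m\,\varepsilon2^{dJ}\le1$.

Fix a smooth $\chi_0\ge0$, supported in $[-2,2]^d$ and equal to $1$ on $[0,1]^d$. Then $F_\sigma=c_0\chi_0\cdot(1,u_\sigma)$ belongs to $\mathcal B^s$ for some $c_0>0$ independent of $J$ and $\sigma$.

Call $x\in[0,1)^d$ good if $\chi_1(x)=\dots=\chi_J(x)=1$. The other points have measure at most $1/32$. At the good points of a cube $Q$,

$$u_\sigma=y_{\sigma,Q}:=\varepsilon(z_Q+\sigma_Qe_1/2),$$

where the $z_Q\in\mathbb Z^m$ are distinct.

*An invariant.* Let $\mathcal C_\sigma$ be the union of the lines spanned by $(1,0)$ and by the vectors $(1,y_{\sigma,Q})$. Set

$$\Lambda_\sigma(v)=\min\{\operatorname{dist}(v,\mathcal C_\sigma),\ \varepsilon|v|/4\}.$$

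This function is $1$-Lipschitz and positively homogeneous of degree one. Hence $G\mapsto\|\Lambda_\sigma(G)\|$ is $1$-Lipschitz on $L^2$ and invariant under every $W_h$.

The function $\Lambda_\sigma(F_\sigma)$ vanishes at good points and outside the unit cube, so $\|\Lambda_\sigma(F_\sigma)\|\le c_0\varepsilon/16$.

Suppose $\tau$ differs from $\sigma$ in at least $M/4$ places. If $\tau_Q\ne\sigma_Q$ and $z_Q\ne0$, then $y_{\tau,Q}$ has distance at least $\varepsilon/2$ from $0$ and from all $y_{\sigma,Q'}$. For $|y|,|\tilde y|\le1$, the sine of the angle between $(1,y)$ and $(1,\tilde y)$ is at least $|y-\tilde y|/2$. Therefore

$$\|\Lambda_\sigma(F_\tau)\|\ge\frac{c_0\varepsilon}4\Big(\frac14-\frac1M-\frac1{32}\Big)^{1/2}\ge\frac{c_0\varepsilon}{10}.$$

*Counting.* By the Gilbert–Varshamov bound, there are at least $e^{M/8}$ strings at mutual Hamming distance at least $M/4$. Suppose each has an approximant $W_{h_\sigma}G_\sigma$, with $G_\sigma\in X^{m+1}$ and error below $c_0\varepsilon/80$. The invariant gives $\|G_\sigma-G_\tau\|\ge c_0\varepsilon/80$, while $\|G_\sigma\|\le C$.

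Comparing volumes in $X^{m+1}$ yields $e^{M/8}\le(C/\varepsilon)^{(m+1)N}$, and so $M\le CN\log M$. This fails for some $J$ with $M\le C'N\log N$. For that $J$, some target has error at least $c_0\varepsilon/80$, which is the claimed bound. □

## 4 Faster convergence for Schrödinger operators

Eigenvalue estimates require approximation in $H^1$, and the rearrangement of Section 3 gives no control of derivatives. We therefore use a different construction.

Write $F=\varphi\,P(u)$ with a scalar $\varphi$, a map $u$ into $\mathbb R^m$, and

$$P(y')=(1-|y'|^2,\ 2y').$$

A small perturbation of $u$ will become the first $m$ coordinates of the flow. What remains is to approximate a density in $m$ variables.

### 4.1 Constructing the flow

The first lemma shows that, up to small errors and off a set of small capacity, any map into $\mathbb R^m$ is part of a global coordinate system.

**Lemma 4.1 (Prescribing $m$ coordinates).** *Let $d\ge m+3$, let $w:\mathbb R^d\to\mathbb R^m$ be smooth, let $Q$ be a closed cube, and let $\delta>0$. There are a smooth map $\tilde w$, a smooth $\chi:\mathbb R^d\to[0,1]$ and $\Phi\in\mathfrak H_0$ with*

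$$\|\tilde w-w\|_{C^1(Q)}<\delta,\qquad\|1-\chi\|_{H^1}<\delta,\qquad\operatorname{pr}\Phi=\tilde w\ \text{ on }Q\cap\operatorname{supp}\chi.$$

The second lemma smooths a push-forward measure at a small cost in energy.

**Lemma 4.2 (Random smoothing).** *Let $2m<k\le d$, $0<\ell\le1$, and $\varphi\in C_c^\infty(\mathbb R^d)$ with $\|\varphi\|_{H^1}\le1$. There is a Gaussian field $Z:\mathbb R^d\to\mathbb R^m$ with smooth paths such that:*

1. *Every $Z(x)$ is standard normal, and $\mathbb E\|\varphi\nabla Z\|^2\le C\ell^{-2}$.*
2. *For measurable $u:\mathbb R^d\to\mathbb R^m$ and $\varepsilon>0$, the measure $(u+\varepsilon Z)_\#(\varphi^2dx)$ almost surely has a continuous density $p$. If $\bar p$ is the density of $u_\#(\varphi^2dx)*\mathcal N(0,\varepsilon^2I)$, then*
$$\mathbb E\|p-\bar p\|_\infty\le C\ell^{k/2}\varepsilon^{-m}.$$

*The constant depends only on $k$ and $m$.*

Both lemmas are proved in the supplementary material. The third shows that the push-forward density only needs to be dominated. Surplus mass can be moved far away and spread out, so that its kinetic energy is negligible.

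**Lemma 4.3 (Domination).** *Let $d\ge m+3$, $\Phi\in\mathfrak H_0$, $w=\operatorname{pr}\Phi$ and $0\le\varphi\in C_c^\infty$. Let $p$ be the density of $w_\#(\varphi^2dx)$, and let $g$ be a Schwartz function on $\mathbb R^m$ with $g>\sqrt p$ on $w(\operatorname{supp}\varphi)$. Set $F=\varphi P(w)$ and $G(y)=g(y')P(y')\gamma_0(y'')$. Then*

$$\inf_{h\in\mathfrak H}\|F-W_hG\|_{H^1}^2\le\|G\|^2-\|F\|^2.$$

*Proof.* Regard $P$ as a function of $y$ through $y'$. Put $a=W_\Phi^{-1}\varphi$. Then $F=W_\Phi(aP)$ and $p=\int a^2dy''$.

The function $\lambda=p/g^2$, extended by zero, is smooth and compactly supported, and $\max\lambda<1$. We can therefore choose $0\le b\in C_c^\infty(\mathbb R^{d-m})$ with $\int b\gamma_0^2=1$ and $\lambda(y')b(y'')<1$ everywhere. Define

$$f=g\,(1-\lambda b)^{1/2}\gamma_0,\qquad\text{so that}\qquad\|fP\|^2=\|G\|^2-\|F\|^2.$$

Let a subscript $R$ denote translation by $R$ in the last coordinate. Apply (F3) to

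$$\kappa_0=\gamma_{0,R}^2,\qquad\kappa_1=a^2/g^2+(1-\lambda b_R)\gamma_{0,R}^2.$$

It gives $T\in\mathfrak H_0$, depending on $R$, with $W_TG_R=g\sqrt{\kappa_1}\,P$. This function equals $f_RP$ off $\operatorname{supp}a$, and $(a^2+f_R^2)^{1/2}P$ near $\operatorname{supp}a$.

As $R\to\infty$, $f_R\to0$ in $C^1$ on compact sets. Also $|\nabla(a^2+f_R^2)^{1/2}|\le|\nabla a|+|\nabla f_R|$, and $\nabla a=0$ wherever $a=0$. Dominated convergence gives

$$\|W_TG_R-aP-f_RP\|_{H^1}\to0.$$

For $\theta>0$, compose $\Phi$ with a radial diffeomorphism to obtain $\Phi_\theta\in\mathfrak H$ that equals $\Phi$ near $\operatorname{supp}\varphi$ and $\theta\,\mathrm{id}$ outside a compact set. Then $F=W_{\Phi_\theta}(aP)$. For fixed $\theta$,

$$\lim_{R\to\infty}\|W_{\Phi_\theta}W_TG_R-F\|_{H^1}^2=\lim_{R\to\infty}\|W_{\Phi_\theta}(f_RP)\|_{H^1}^2=\|fP\|^2+\theta^2\|\nabla(fP)\|^2.$$

Let $\theta\to0$. □

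### 4.2 Convergence in the energy norm

**Theorem 4.1 (Dimension-free rate in $H^1$).** *Assume (1.1). For all $N\ge1$ and all $F\in H^1(\mathbb R^d;\mathbb R^{m+1})$ with $f_0\ge0$,*

$$e_{H^1}(F,X_{N,m})\le C_{m,\beta}\,N^{-\beta}\|F\|_{H^1}.$$

*The constant does not depend on $d$.*

*Proof.* Let $k$ be the least positive integer with $\kappa:=(k-2m)/(k+4)>m\beta$. Then $2m<k\le d$. Define $t>0$ by $\kappa=m\beta(1+t)$. All constants below depend only on $m$ and $\beta$.

We may assume that $N$ is large. With $C_0$ from Lemma 2.1, as applied in Step 3, define $n$, $\varepsilon$ and $\ell$ by

$$C_0n+3=N^{1/m},\qquad n=\varepsilon^{-1-t},\qquad\ell=\varepsilon^{1-\kappa}.$$

Then

$$\varepsilon^2\ell^{-2}=\ell^{k/2}\varepsilon^{-m}=\varepsilon^{2\kappa}\le CN^{-2\beta}. \tag{4.1}$$

*Step 1: factorization.* By density and homogeneity, assume $\|F\|_{H^1}=1$ and $F=\chi_0F^*$, where $0\le\chi_0\in C_c^\infty$, $F^*$ is smooth and $f_0^*>0$. Set

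$$\varphi=\frac{|F|+f_0}2,\qquad u=\frac{(f_1^*,\dots,f_m^*)}{|F^*|+f_0^*}.$$

Both are smooth, $F=\varphi P(u)$, $|u|\le1$ and $\|\varphi\|_{H^1}\le1$. Differentiating $2\varphi u=(f_1,\dots,f_m)$ gives $\|\varphi\nabla u\|\le2$. Take $Z$ from Lemma 4.2.

By parametric transversality and Fubini's theorem, for almost every matrix $A\in\mathbb R^{m\times d}$ the map $x\mapsto Du+A+\varepsilon DZ$ is almost surely transverse to every manifold of matrices of fixed rank. Replace $u$ by $u+Ax$ for such an $A$, as small as we like. This changes $F=\varphi P(u)$ arbitrarily little in $H^1$.

We may thus assume that $|u|\le2$ on $\operatorname{supp}\varphi$ and $\|\varphi\nabla u\|\le3$. We may also assume that the critical set of

$$w=u+\varepsilon Z$$

is almost surely a finite union of submanifolds of codimension at least $d-m+1\ge4$.

*Step 2: smoothing.* Fix $\eta\in C_c^\infty(B_4;[0,1])$ equal to $1$ on $B_3$, and put $F_1=\varphi\,\eta(w)P(w)$. The map $\eta P$ has bounded first and second derivatives, and $F=\varphi\,(\eta P)(u)$. Hence

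$$\mathbb E\|F_1-F\|_{H^1}^2\le C\varepsilon^2\big(\|\varphi\|_{H^1}^2+\|\varphi\nabla u\|^2+\mathbb E\|\varphi\nabla Z\|^2\big)\le C\varepsilon^2\ell^{-2}.$$

By (4.1), Lemma 4.2 and Markov's inequality, we can fix a realization with the above property of the critical set and with

$$\|F_1-F\|_{H^1}^2\le\delta,\qquad\|p-\bar p\|_\infty\le\delta,\qquad\text{where }\delta=C_1\varepsilon^{2\kappa}\ge\varepsilon^2. \tag{4.2}$$

*Step 3: a dominating Hermite expansion.* Fix $\eta_1\in C_c^\infty(B_6;[0,1])$ equal to $1$ on $B_5$, and put $g_0=\eta_1(\bar p+3\delta)^{1/2}$.

For $0<\theta<1$, each derivative of the standard normal density is bounded by a constant times the $(1-\theta)$th power of that density. Since $\|\varphi\|\le1$, Hölder's inequality gives

$$|\partial^\mu\bar p|\le C_{\mu,\theta}\,\varepsilon^{-|\mu|-m\theta}\,\bar p^{\,1-\theta}.$$

A derivative of $(\bar p+3\delta)^{1/2}$ is a linear combination of terms $(\bar p+3\delta)^{1/2-i}\prod_{l=1}^i\partial^{\mu_l}\bar p$. Taking $\theta=1/(2i)$ in each term shows that $\|g_0\|_{C^s}\le C_s\varepsilon^{-s-m/2}$.

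Choose $s$ with $st\ge2m+3$. Lemma 2.1 provides $g$ with

$$|g-g_0|\le C\varepsilon^{m+3}(1+|y'|)^{-m-5},\qquad|g^2-g_0^2|\le C\varepsilon^3(1+|y'|)^{-m-5}.$$

By (4.2), $g_0^2\ge p+2\delta$ on $B_5$. For large $N$ it follows that

$$g>0\quad\text{and}\quad g^2\ge p+\delta\qquad\text{on }B_5. \tag{4.3}$$

Set $G(y)=g(y')P(y')\gamma_0(y'')$. After a dilation in $y'$, its components lie in $X_{N,m}$. Moreover,

$$\|G\|^2-\|F_1\|^2=\int(g^2-\eta^2p)|P|^2\le C\delta+C\int_{|y'|\ge3}\bar p\le C\delta. \tag{4.4}$$

The last integral is at most $m\varepsilon^2$ by Chebyshev's inequality, because $|u|\le2$.

*Step 4: the flow.* By (F2), choose $\chi_1$ vanishing near the critical points of $w$ in $\operatorname{supp}\varphi$, with $\|1-\chi_1\|_{H^1}$ as small as we like. Put $\varphi_2=\chi_1\eta(w)\varphi$. The density of $w_\#(\varphi_2^2dx)$ is at most $p$.

Apply Lemma 4.1 on a cube containing $\operatorname{supp}\varphi$ in its interior. As $\tilde w\to w$ in $C^1$, the density of $\tilde w_\#(\varphi_2^2dx)$ converges uniformly to that of $w_\#(\varphi_2^2dx)$. Indeed, $w$ is a submersion near $\operatorname{supp}\varphi_2$, so locally it can be completed to a chart by $d-m$ coordinate functions. The same functions complete $\tilde w$ to a chart, and the claim follows from a partition of unity and the change-of-variables formula.

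We may therefore assume that $\tilde w(\operatorname{supp}\varphi_2)\subset B_5$ and that the first density is at most $p+\delta/2$. Replacing $\varphi_2$ by $\chi\varphi_2$ only decreases this density. By (4.3), Lemma 4.3 applies to

$$F_2=\chi\varphi_2P(\tilde w)=\chi\varphi_2P(\operatorname{pr}\Phi).$$

The function $F_2$ can be made arbitrarily close to $F_1$ in $H^1$, with $G$ unchanged. By (4.4), $\inf_h\|F_1-W_hG\|_{H^1}^2\le C\delta$. Together with (4.1) and (4.2), this proves the theorem. □

**Remark 4.1 (On the exponent).** Every $\beta\in(0,1/m)$ satisfies (1.1) for large $d$. Theorem 3.2 with $s=1$ shows that Theorem 4.1 fails for every $\beta>1/m$, whatever basis is used.

### 4.3 Convergence of eigenvalues

**Assumption 4.1.** The form $q(f)=\frac12\|\nabla f\|^2+\int Vf^2$ is closed and bounded below, with domain $H^1(\mathbb R^d)$. The lowest $m+1$ eigenvalues $E_0\le\dots\le E_m$ of $H=-\frac12\Delta+V$ lie below its essential spectrum.

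The condition on $q$ holds for $V\in L^\infty+L^{d/2}$, $d\ge3$, which is Assumption 2.2 of [1]. It also holds for many-particle Coulomb potentials.

Let $\psi_0,\dots,\psi_m$ be orthonormal eigenfunctions. Since $q(|f|)=q(f)$, we may take $\psi_0\ge0$. Put $S=\sum_j\|\psi_j\|_{H^1}^2$, and choose $\Lambda$ with $q(f)-E_0\|f\|^2\le\Lambda\|f\|_{H^1}^2$ for all $f\in H^1$.

**Theorem 4.2 (Dimension-free rate for eigenvalues).** *Assume (1.1) and Assumption 4.1. There is a constant $C$, depending only on $m$ and $\beta$, with the following property. Whenever $N^{2\beta}\ge CS$, there is $h\in\mathfrak H$ such that the Rayleigh–Ritz values $\tilde E_j$ of $H$ on $W_hX_{N,m}$ satisfy*

$$0\le\tilde E_j-E_j\le C\Lambda S\,N^{-2\beta},\qquad j=0,\dots,m.$$

*If $|V|\le V_0$, then $S\le(m+1)(1+4V_0)$ and one may take $\Lambda=\frac12+2V_0$.*

*Proof.* Theorem 4.1 gives $h$ and $\tilde\psi_i\in W_hX_{N,m}$ with

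$$\sum_i\|\tilde\psi_i-\psi_i\|_{H^1}^2\le\varepsilon^2:=\tfrac14CSN^{-2\beta}\le\tfrac14.$$

For a unit vector $c\in\mathbb R^{j+1}$ write $\tilde f=\sum_{i\le j}c_i\tilde\psi_i=\sum_{i\le j}c_i\psi_i+e$. Then $\|e\|_{H^1}\le\varepsilon$ and $\|\tilde f\|\ge1/2$. In particular, $\tilde\psi_0,\dots,\tilde\psi_j$ are linearly independent.

Let $e^\perp$ be the part of $e$ that is $L^2$-orthogonal to $\psi_0,\dots,\psi_j$. The form $q$ splits along this decomposition, so

$$q(\tilde f)-E_j\|\tilde f\|^2\le q(e^\perp)-E_j\|e^\perp\|^2\le q(e)-E_0\|e\|^2\le\Lambda\varepsilon^2.$$

The min–max principle gives $0\le\tilde E_j-E_j\le4\Lambda\varepsilon^2$.

If $|V|\le V_0$, the same principle gives $|E_j|\le V_0$. The bounds on $S$ and $\Lambda$ follow. □

We finish with the comparison to spectral methods.

**Proposition 4.1 (Lower bound for fixed bases).** *For $d\ge3$ there are $V_0,c>0$, depending only on $d$, with the following property. For every $N$-dimensional $X\subset H^1$ there is a smooth potential with $|V|\le V_0$, satisfying Assumption 4.1 for every $m$, whose lowest Rayleigh–Ritz value on $X$ obeys*

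$$\tilde E_0-E_0\ge cN^{-2/d}.$$

*Proof.* Divide $[0,1]^d$ into cubes $Q$ of side $a=\lceil(2N)^{1/d}\rceil^{-1}$, with lowest corners $x_Q$. Fix a nonzero $b\in C_c^\infty((0,1)^d)$ of small $C^2$ norm, and put $b_Q=a^2b((x-x_Q)/a)$. For signs $\sigma_Q=\pm1$ set

$$\psi_\sigma=e^{-\sqrt{1+|x|^2}}+\sum_Q\sigma_Qb_Q>0,\qquad V_\sigma=\frac{\Delta\psi_\sigma}{2\psi_\sigma}-\frac12.$$

Then $\psi_\sigma$ is the ground state for $V_\sigma$, with energy $-1/2$. At infinity $V_\sigma\sim-(d-1)/(2|x|)$. The essential spectrum is therefore $[0,\infty)$, and there are infinitely many negative eigenvalues [19, Section XIII.3].

The potentials $V_\sigma$ are uniformly close to the one obtained for $b=0$. Hence they are uniformly bounded, and their spectral gaps are uniformly bounded below. Decomposing the Ritz vector along $\psi_\sigma$ gives

$$\tilde E_0-E_0\ge c\min\{1,\operatorname{dist}_{H^1}(\psi_\sigma,X)^2\}.$$

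The $b_Q$ are orthogonal in $H^1$, with equal squared norms of at least $ca^{d+2}$. Averaging over the signs,

$$\mathbb E\operatorname{dist}_{H^1}(\psi_\sigma,X)^2\ge\sum_Q\operatorname{dist}_{H^1}(b_Q,X)^2\ge c(a^{-d}-N)a^{d+2}\ge c'N^{-2/d}.\qquad\square$$

For $d\ge3m+2$, condition (1.1) allows $\beta>1/d$. On this class of potentials, spectral learning then has a strictly better worst-case rate than any sequence of trial spaces chosen in advance.

## 5 Summary and outlook

When the dimension is large compared with the number of states, the basis size needed by spectral learning is controlled by the number of states rather than by the dimension. In $L^2$ the optimal exponent is determined for all $d,m,s\ge1$. In $H^1$ the exponent obtained is optimal in the limit $d\to\infty$.

The results have four limitations.

- They concern the best flow in $\mathfrak H$. They do not bound its Lipschitz constants, the size of a network representing it, or the cost of training and quadrature.
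- Theorem 4.2 does not cover potentials that grow at infinity. Nor does it cover many states in few dimensions, as in the triatomic computations of [1].
- The rates are worst-case rates. For very smooth eigenfunctions in a fixed dimension, classical expansions can converge faster than any power.
- We have not determined the exact $H^1$ exponent at fixed $d$, or the optimal exponent for eigenvalues.

## Supplementary material

### Proof of Lemma 2.1

Let $\vartheta\in C_c^\infty(B_2;[0,1])$ be even and equal to $1$ on $B_1$. Define $f_n$ by $\hat f_n(\xi)=\vartheta(\xi/n)\hat f(\xi)$. Then $\|f-f_n\|_\infty$ is at most a constant times the minimum in the statement. Set

$$\chi_n(y)=\Big(\frac n{2\pi}\Big)^{r/2}\int_{[-R-1,R+1]^r}e^{-n|y-b|^2/2}\,db.$$

We have $(1+|y|)^a\chi_n\le C$ everywhere, and $0\le1-\chi_n\le Ce^{-cn}$ on $\operatorname{supp}f$. Thus $f-\chi_nf_n=(1-\chi_n)f+\chi_n(f-f_n)$ satisfies the required bound.

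By Fourier inversion, $\chi_nf_n$ is a superposition, of total weight at most $Cn^{3r/2}\|f\|_\infty$, of products of $r$ univariate functions

$$e^{-n(t-b)^2/2+i\xi t}=\pi^{1/4}e^{(z^2-nb^2)/2}\sum_{j\ge0}\frac{z^j}{\sqrt{j!}}\gamma_j(\sqrt n\,t),\qquad z=\frac{\sqrt n\,b+i\xi/\sqrt n}{\sqrt2}.$$

Here $|b|\le R+1$ and $|\xi|\le2n$, and the identity is the Hermite generating function.

We have $|z|^2\le Cn$, and the exponential prefactor has modulus at most $1$. The recurrence relation and $|\gamma_j|\le1$ give $(1+|t|)^a|\gamma_j(\sqrt n\,t)|\le C(1+j)^{a/2}$.

Since $j!\ge(j/e)^j$, the series converges absolutely in the weighted supremum norm, with sum at most $Ce^{Cn}$. For any prescribed $A$, its tail over $j>C_0n$ is $O(e^{-An})$ once $C_0$ is large. Truncate every factor there, integrate, and take the real part. □

### Proof of Lemma 4.1

Put $n=d-m\ge3$.

*Step 1: cores and collars.* Take a fine standard triangulation of a cube containing $Q$ in its interior. Let $w_0$ be the piecewise affine interpolant of $w$, with vertex values perturbed slightly so that $w_0$ has rank $m$ on every $(d-2)$-face. It is as close to $w$ in $W^{1,\infty}$ as we like.

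By (F2), choose $\chi$ vanishing near the $(d-2)$-skeleton, and set $K=Q\cap\operatorname{supp}\chi$. Let $\tilde w$ be the convolution of $w_0$ with a radial mollifier supported in $B_\varepsilon$. For small $\varepsilon$ the first two assertions hold.

For a simplex $\Delta$ let $A_\Delta=Dw_0|_\Delta$ and $E_\Delta=\ker A_\Delta$. For an interior facet $\tau=\Delta\cap\Delta'$ define:

- $T_\tau$, its tangent space, and $e$, its unit normal pointing into $\Delta'$;
- $A_\tau=A_\Delta|_{T_\tau}=A_{\Delta'}|_{T_\tau}$ and $E_\tau=\ker A_\tau$;
- $A_\tau^+$, the right inverse of $A_\tau$ with range $T_\tau\cap E_\tau^\perp$;
- $\tau^\circ\supset K\cap\tau$, a nonempty, relatively open convex set with closure in the relative interior of $\tau$, and a point $x_\tau\in\tau^\circ$.

Near $\overline{\tau^\circ}$ we have $\tilde w(x+te)=w_0(x)+\alpha(t)$ for $x\in\tau$. The function $\alpha$ is smooth, and it equals $tA_\Delta e$ for $t\le-\varepsilon$ and $tA_{\Delta'}e$ for $t\ge\varepsilon$. With $c(t)=te-A_\tau^+\alpha(t)$,

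$$\tilde w(x+c(t))=w_0(x)\qquad(x\in\tau^\circ,\ |t|<3\varepsilon).$$

Moreover, $c(t)=t\nu_{\Delta,\tau}$ for $t\le-\varepsilon$ and $c(t)=-t\nu_{\Delta',\tau}$ for $t\ge\varepsilon$. Here $\nu_{\Delta,\tau}\in E_\Delta\cap E_\tau^\perp$ is a positive multiple of the projection onto $E_\Delta$ of the outer normal of $\Delta$ at $\tau$. These vectors are not parallel for different facets of $\Delta$, because $w_0$ has rank $m$ on the common $(d-2)$-face.

Call $\{x\in\Delta:\operatorname{dist}(x,\partial\Delta)>2\varepsilon\}$ a *core*, and $\{x+c(t):x\in\tau^\circ,\ |t|<3\varepsilon\}$ a *collar*. Since $c(t)=O(\varepsilon)$, for small $\varepsilon$ the following hold:

- the collars are pairwise disjoint;
- a point of a collar has distance $|t|$ from the union of the facets;
- the collars contain every point of $K$ at distance less than $3\varepsilon$ from that union.

Fix such an $\varepsilon$, and let $U\supset K$ be the union of all cores and collars.

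*Step 2: an embedding $\Psi=(\tilde w,v)$ of $U$.* Choose distinct points $v_\Delta\in\mathbb R^n$ and linear maps $L_\Delta:\mathbb R^d\to\mathbb R^n$ with $\det(A_\Delta,L_\Delta)>0$. For each $\tau$ choose a smooth embedded arc $\omega_\tau:[-1,1]\to\mathbb R^n$ with

$$\omega_\tau(s)=v_\Delta+(1+s)L_\Delta\nu_{\Delta,\tau}\ \text{ near }-1,\qquad\omega_\tau(s)=v_{\Delta'}+(1-s)L_{\Delta'}\nu_{\Delta',\tau}\ \text{ near }1.$$

The initial directions at each vertex are distinct and $n\ge3$. Hence the arcs can be chosen to form an embedded graph.

Choose linear maps $L_\tau(s)$, smooth in $s$, equal to $L_\Delta$ near $-1$ and to $L_{\Delta'}$ near $1$, such that

$$L_\tau(s)E_\tau\oplus\mathbb R\,\omega_\tau'(s)=\mathbb R^n. \tag{S.1}$$

This requires only that the orientations at the two ends agree. They do, because both determinants are positive and $\nu_{\Delta,\tau}$ and $-\nu_{\Delta',\tau}$ point to the same side of $\tau$.

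Let $R_\tau(s)$ be either the identity or a loop of rotations about $x_\tau$. In the second case it makes one full turn in a two-plane of $E_\tau$ and is the identity near $s=\pm1$. The choice is made in Step 3.

Extend these data slightly beyond $\pm1$ by the same formulas. For small $\lambda>0$ choose a smooth $s(t)$ with $s'>0$, equal to $-1+\lambda t$ for $t\le-2\varepsilon$ and to $1+\lambda t$ for $t\ge2\varepsilon$. Define

$$v(x)=v_\Delta+\lambda L_\Delta x\quad\text{on cores},$$

$$v(x+c(t))=\omega_\tau(s)+\lambda L_\tau(s)R_\tau(s)x,\quad s=s(t),\quad\text{on collars}.$$

The two definitions agree on overlaps. By (S.1), $\Psi$ is a local diffeomorphism for small $\lambda$. It preserves orientation on the cores.

We claim that $\Psi$ is injective for small $\lambda$. Otherwise there are, along a sequence $\lambda\to0$, pairs of distinct points with equal images. We may assume that their $v$-values converge to a point of the graph.

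Suppose the limit is an interior point of an arc. Both points then lie in one collar, with coordinates $(x_i,s_i)$ satisfying $x_1-x_2\in E_\tau$ and $|s_1-s_2|=O(\lambda)$. Subtracting their $v$-values gives

$$(s_1-s_2)\big(\omega_\tau'(s_2)+O(\lambda)\big)+\lambda L_\tau(s_2)\big(R_\tau(s_2)x_1-R_\tau(s_2)x_2\big)=0.$$

By (S.1), $s_1=s_2$ and $x_1=x_2$, a contradiction.

Suppose the limit is a vertex $v_\Delta$. Both points then lie in the core of $\Delta$ or in the adjoining ends of its collars. There $\Psi$ is an affine bijection composed with a map $\iota$. Orienting the facets outward from $\Delta$, this map is the identity on the core and

$$\iota(x+c(t))=x+r\nu_{\Delta,\tau},\qquad r=(1+s(t))/\lambda,$$

on the collars. The number $r$ increases strictly with $t$ and equals $t$ for $t\le-2\varepsilon$.

For $r\le0$ the image lies in $\Delta$, near $\tau^\circ$, at distance $|r|$ from $\partial\Delta$. For $r>0$ it lies outside $\Delta$, and $x$ is its unique nearest point in the convex set $\Delta\cap(x+E_\Delta)$, which is determined by the image. So $\iota$ is injective, again a contradiction.

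Fix $\lambda$ so that $\Psi$ is an embedding for each of the finitely many choices of the $R_\tau$.

*Step 3: extension to $\mathbb R^d$.* Let $D_\Delta=\{x\in\Delta:\operatorname{dist}(x,\partial\Delta)\ge5\varepsilon/2\}$. Let $Y$ be the union of the $D_\Delta$ and of the axes $\{x_\tau+c(t):|t|\le5\varepsilon/2\}$. We compose $\Psi$ on the left with elements of $\mathfrak H_0$ to make it the identity near $Y$. Besides (F1), we use general position, isotopy extension and the uniqueness of tubular neighborhoods [16].

By (F1), we can first make it the identity near every $D_\Delta$. The images of the axes are then disjoint arcs in the complement of the $D_\Delta$, and they agree with the axes near their ends. This complement is simply connected and has dimension at least $4$. By general position the arcs are isotopic to the axes, relative to neighborhoods of their ends. By isotopy extension we can make the map the identity on the axes as well. Neither correction depends on the choice of the $R_\tau$.

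Along each axis, the derivative on the normal bundle is now a loop in $GL^+(T_\tau)$, whose fundamental group is $\mathbb Z/2$. Switching $R_\tau$ multiplies this loop by a generator. Choose the $R_\tau$ so that all these loops are contractible. Uniqueness of tubular neighborhoods, relative to the ends, then makes the map the identity near $Y$.

Hence some $\Phi_1\in\mathfrak H_0$ agrees with $\Psi$ on a neighborhood $O\subset U$ of $Y$. Contracting the cross-sections of the collars towards their axes, with $t$ fixed, gives a compactly supported diffeomorphism $\Theta$ of $U$ with $\Theta(K)\subset O$. Extend $\Theta$ and $\Psi\Theta^{-1}\Psi^{-1}$ by the identity, and set

$$\Phi=(\Psi\Theta^{-1}\Psi^{-1})\circ\Phi_1\circ\Theta\in\mathfrak H_0.$$

On $K$ we have $\Phi_1\Theta=\Psi\Theta$. Therefore $\Phi=\Psi$ and $\operatorname{pr}\Phi=\tilde w$ on $K$. □

### Proof of Lemma 4.2

Write $z=(x_1,\dots,x_k)$, and let $\rho(z)$ be the integral of $\varphi^2$ over the remaining variables. By the Cauchy–Schwarz inequality, $\|\sqrt\rho\|_{H^1(\mathbb R^k)}\le1$. With the Sobolev inequality in $\mathbb R^k$ this gives

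$$\int\rho\le1,\qquad\int_{\rho>0}\frac{|\nabla\rho|^2}\rho\le4,\qquad\int\rho^{1+2/k}\le C. \tag{S.2}$$

Choose smooth $\zeta_j\ge0$ on $[0,\infty)$ with $\sum_{j\ge0}\zeta_j^2=1$ and $|\zeta_j'|\le C2^{-j}$. Let $\zeta_0$ be supported in $[0,2]$, and $\zeta_j$ in $[2^{j-1},2^{j+1}]$ for $j\ge1$.

Let $b\in C_c^\infty(\mathbb R^k)$ be even, nonnegative and supported in $B_{1/2}$, with $\|b\|=1$. Put $\Gamma=b*b$. Then $\Gamma\ge0$, $\Gamma(0)=1$, $\Gamma=0$ outside $B_1$, and $\Gamma(v)\le1-c|v|^2$ on $B_1$.

Convolving white noises with $b$ gives independent smooth Gaussian fields $Y_j:\mathbb R^k\to\mathbb R^m$, whose components are independent and have covariance $\Gamma$. Define

$$Z(x)=\sum_j\zeta_j(\rho(z))\,Y_j(2^{j/k}z/\ell).$$

The sum is finite and $Z(x)$ is standard normal. Where $\rho>0$,

$$\mathbb E|\nabla Z|^2\le C\big(|\nabla\rho|^2/\rho^2+\ell^{-2}(1+\rho)^{2/k}\big).$$

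Multiplying by $\rho$ and using (S.2) proves the first assertion.

For the second, let $\mu=(u+\varepsilon Z)_\#(\varphi^2dx)$. Then $\mathbb E\hat\mu=\hat{\bar p}$. Let $r(z,\tilde z)\in[0,1]$ be the correlation of one component of $Z$ at two points, and put $t=\varepsilon|\xi|$. The factor involving $u$ has modulus one, so

$$\mathbb E|\hat\mu(\xi)-\hat{\bar p}(\xi)|^2\le\iint\big(e^{-t^2(1-r)}-e^{-t^2}\big)\rho(z)\rho(\tilde z)\,dz\,d\tilde z.$$

The bracket vanishes when $r=0$. If $r>0$, the Cauchy–Schwarz inequality gives an index $j$ with

$$\zeta_j(\rho(z))\zeta_j(\rho(\tilde z))>0,\qquad r\le\Gamma(v),\qquad\text{where }v=2^{j/k}(z-\tilde z)/\ell.$$

Then $|v|\le1$ and $\rho(\tilde z)\le2^{j+1}$, and the bracket is at most $Ce^{-c(1+t^2)|v|^2}$.

For fixed $z$ at most two indices $j$ occur, and $d\tilde z=2^{-j}\ell^k\,dv$. Hence

$$\mathbb E|\hat\mu(\xi)-\hat{\bar p}(\xi)|^2\le C\ell^k(1+\varepsilon|\xi|)^{-k}.$$

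Since $k>2m$, taking square roots and integrating over $\xi\in\mathbb R^m$ gives $\mathbb E\|\hat\mu-\hat{\bar p}\|_{L^1}\le C\ell^{k/2}\varepsilon^{-m}$. Fourier inversion completes the proof. □
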